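# THE VC DIMENSION OF WEIGHTED BESSEL POTENTIAL KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^p$ form of Girosi's approximation bound involves the VC dimension of the weighted Bessel potential kernel $G_s(x-t)/(g(t)k(x))$ on $\mathbb R^d$. For constant $g$ this dimension is $d+1$. We prove that for $s>d+1$ every nonconstant smooth weight raises it to at least $10d/7-13$, and that no weight raises it above $2d+O(\sqrt{d\ln d})$. If the two classes in a separation are unlabelled, the factor $2$ is attained by $g=G_s$. We also determine all decreasing analytic radial kernels for which weights cost only an additive constant.

## 1. Introduction

Girosi [6] used the VC dimension of a kernel to bound the uniform error made in replacing an integral with an $L^1$ density by a sum of $n$ terms. The level sets of the Bessel potential kernel $G_s$ are balls, so its VC dimension is $d+1$ [4]. Kon, Raphael and Williams [11] reached the Sobolev spaces $\mathcal L^p_s(\mathbb R^d)$, $p>1$, by dividing the kernel by weights. Their Corollary 3 gives an error of order $\sqrt{(h_s/n)\ln(n/h_s)}$, where $h_s$ is the VC dimension of
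$$\frac{G_s(x-t)}{g(t)k(x)},\qquad g\in L^q,\quad \frac1p+\frac1q=1 .$$
They do not estimate $h_s$. For a weighted Gaussian they obtain the bound $d+2$, and it is natural to ask whether a weight is always this cheap.

We show that it is not. If $s>d+1$, then for every nonconstant $C^1$ weight $g$,
$$\frac{10}{7}d-13\ \le\ h_s\ \le\ 2d+C\sqrt{d\ln 2d},$$
with $C$ absolute. The upper bound holds for arbitrary weights, and it remains true when complements of level sets are also allowed. In that form its leading term is exact for $g=G_s$. The order $s=d+1$ is exceptional, since $h_{d+1}\le d+4$ for every weight.

These facts reflect a dichotomy for decreasing radial kernels. If the squared radius of the level set at height $e^{-z}$ is an exponential polynomial in $z$, weights cost an additive constant. Otherwise every nonconstant smooth weight costs asymptotically a factor of at least $10/7$.

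The level sets form a family with $d+1$ parameters, and general theory leaves a wide gap for such families. The lower bound of Lee, Bartlett and Williamson [13] does not exceed the number of parameters. The Pfaffian method of Karpinski and Macintyre [10] gives upper bounds quadratic in that number. Schmitt's superlinear lower bounds [17] concern networks with many units, whereas here there is one. Refinements of Girosi's estimate such as [7] address the approximation error and leave $h_s$ undetermined. To our knowledge, neither a linear upper bound nor a linear excess over $d$ was known for $h_s$.

Our lower bounds use Lawrence oriented matroids [12], which Ramírez Alfonsín [16] applied to McMullen's problem. The sign pattern we need is the staircase of García-Colín and Larman [5], who prove that two reorientations always make it cyclic. In effect, they show that quadratically many translates of a subspace of half the dimension meet every orthant. We need linearly many translates, and they must lie on a curve dictated by the kernel.

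Section 2 contains definitions. Section 3 proves the dichotomy (Theorem 2) and a general upper bound (Theorem 4). Section 4 treats the Bessel kernels (Theorems 5 and 7) and some other examples.

## 2. VC Background and Definitions

A *profile* is a continuous function $\phi:[0,\infty)\to(0,1]$ with $\phi(0)=1$ and $\phi(\infty)=0$, which on $(0,\infty)$ is real analytic with $\phi'<0$. For positive functions $g,k$ on $\mathbb R^d$ put
$$K(x,t)=\frac{\phi(|x-t|)}{g(t)k(x)} .$$

**Definition 1.** *The number $h$ is the supremum of the sizes of finite sets all of whose subsets are cut out by the sets $\{t:K(x,t)\ge\alpha\}$, $x\in\mathbb R^d$, $\alpha\in\mathbb R$. The number $\bar h$ is defined in the same way, with the complements of these sets also allowed.*

Thus $h$ is the VC dimension used in [11], and $\bar h\ge h$ corresponds to separations into two unlabelled classes.

Define an increasing function $\psi$, analytic on $(0,\infty)$, and a function $a$ by
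$$\phi\big(\sqrt{\psi(z)}\big)=e^{-z}\quad(z\ge0),\qquad a(t)=-\ln g(t).$$
For $\alpha>0$ and $c=-\ln(\alpha k(x))$, the level set in Definition 1 is
$$\{t:\ c+a(t)\ge0,\ \ \psi(c+a(t))-|x-t|^2\ge0\}. \tag{1}$$
The values $\alpha\le0$ produce no further subsets of a finite set. Hence $k$ plays no role. After a slight increase of $c$, each point of a given finite set is included in (1), or excluded from it, by strict inequalities. We always assume this.

**Definition 2.** *The rank of $\phi$ is the dimension of the span of $1,\psi,\psi',\psi'',\dots$.*

The rank is finite exactly when $\psi$ solves a linear differential equation with constant coefficients, that is, when $\psi$ is an exponential polynomial.

An *orthant* will always be open. We write $\binom{n}{\le D}=\sum_{j\le D}\binom nj$. The classical count of the cells of a hyperplane arrangement takes the following form.

**Theorem 1.** (See [2, 3].) *An affine subspace of $\mathbb R^n$ of dimension $D$ meets at most $\binom n{\le D}$ orthants. In particular, it meets all of them only if $n\le D$.*

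## 3. The VC Dimension of a Weighted Radial Kernel

**Theorem 2.** *Let $\phi$ be a profile of rank $r$.*

(a) *If $r<\infty$, then $h\le d+r+1$ and $\bar h\le d+r+3$ for every weight $g$.*

(b) *If $r=\infty$ and $g$ is $C^1$ and nonconstant on some ball, then*
$$h\ge\frac{10}7d-13,\qquad \bar h\ge\frac32d-6 .$$

**Proof of (a):** This is the linearization used for Gaussians in [11]. The span in Definition 2 is translation invariant. So the functions $\psi(c+a(t))-|x-t|^2$ of $t$ lie in an affine space of dimension at most $d+r$.

Suppose $n$ points are shattered. If a set (1) contains a point where $a$ is least, then $c+a>0$ at all the points. Theorem 1, applied to the other points, gives $n-1\le d+r$.

For $\bar h$, use the sets which separate two points carrying the two least values of $a$, and pass to the linear span of the affine space. This gives $n-2\le d+r+1$. ■

For (b) we need a combinatorial result.

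**Definition 3.** *A matrix with nonzero entries depending on $\Lambda$ is steep if $|A_{ij}A_{i'j'}|/|A_{ij'}A_{i'j}|\to\infty$ as $\Lambda\to\infty$, whenever $i<i'$ and $j<j'$.*

It suffices to check adjacent rows and columns. The determinant of a square steep matrix is asymptotic to the product of its diagonal entries.

**Proposition 3.** *Let the row vectors $A_2,A_3,\dots,A_{2N}$ and $V_1,\dots,V_N$ in $\mathbb R^N$ form a steep matrix when each $V_l$ is inserted just after $A_{2l}$. Assume that $(-1)^jV_{lj}>0$, and that $A_{ij}<0$ exactly when $i$ is odd and $2j>i$.*

*Let $B$ be an $n\times N$ matrix whose rows include the $A_i$ up to sign. Put $E=\ker B^{T}$, and let $u_l^TB=V_l$. Then for large $\Lambda$ we have $\dim E=n-N$, and every orthant of $\mathbb R^n$ meets one of the $2N$ sets $\pm u_l+E$.*

**Proof:** By steepness the $A_i$ span $\mathbb R^N$, which gives $\dim E$. Fix signs $\sigma_2,\dots,\sigma_{2N}$ and put
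$$C_\sigma=\{\xi:\sigma_iA_i\xi\ge0\text{ for all }i\}.$$
Define a walk by $S_2=0$ and $S_{i+1}=S_i-\sigma_i\sigma_{i+1}$. Let its maximum $M$ be attained at $i^*$, and put $l=\lfloor i^*/2\rfloor$. We claim that for large $\Lambda$,
$$V_l\xi\ne0\quad\text{for all }\xi\in C_\sigma\setminus\{0\}. \tag{2}$$

Suppose there are counterexamples $\xi$ along a sequence $\Lambda\to\infty$. Pass to a subsequence on which the signs of the $\xi_j$ are constant and, in the product of each row with $\xi$, the ratios of the absolute values of the nonzero terms converge in $[0,\infty]$. Call a column *dominant* in a row if its term has the order of the largest term. By steepness, if $j$ is dominant in one row and $j'$ in a later row, then $j\le j'$.

Since $\sigma_iA_i\xi\ge0$, row $A_i$ has a dominant column $j(i)$ whose term has sign $\sigma_i$. Put $\Delta_i=2j(i)-i$, so that $\Delta_2\ge0\ge\Delta_{2N}$. Column $j$ changes sign between $A_i$ and $A_{i+1}$ exactly when $2j>i$. Each step is therefore of one of two kinds:

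- $j(i+1)>j(i)$, and $\Delta_{i+1}\ge\Delta_i+1$.
- $j(i+1)=j(i)$, and $\Delta_{i+1}=\Delta_i-1$. Here $S_{i+1}-S_i$ is $1$ if $\Delta_i\ge1$ and $-1$ if $\Delta_i\le0$.

If $S_i+\Delta_i>M$, then $\Delta_i\ge1$, and in both cases $S_{i+1}+\Delta_{i+1}>M$. Continuing forward gives $\Delta_{2N}>0$, which is false. If $S_i-\Delta_i>M$, then $\Delta_i\le-1$, and in both cases $S_{i-1}-\Delta_{i-1}>M$. Continuing backward gives $\Delta_2<0$, which is also false. Hence
$$|\Delta_i|\le M-S_i\quad\text{for all }i. \tag{3}$$
In particular $i^*=2l$ and $j(2l)=l$.

As $V_l\xi=0$, row $V_l$ has dominant columns $j<j'$ whose terms have opposite signs. Then $l\le j<j'$, so $l<N$ and $j'\le j(2l+1)$. Since $S_{2l+1}=M-1$, (3) gives $j(2l+1)\le l+1$. Thus $j=l$ and $j'=j(2l+1)=l+1$.

The signs of $V_l$ alternate, so $\xi_l\xi_{l+1}>0$. But $\sigma_{2l}=\operatorname{sgn}\xi_l$ and $\sigma_{2l+1}=-\operatorname{sgn}\xi_{l+1}$. This gives $S_{2l+1}=M+1$, a contradiction, and (2) is proved.

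Now let $O$ be an orthant, and choose $\sigma$ so that $B\xi\in\overline O$ implies $\xi\in C_\sigma$. The convex cone $C_\sigma$ contains no line, so by (2) $V_l\xi$ has a constant sign $\varepsilon$ on $C_\sigma\setminus\{0\}$. If $\varepsilon u_l+E$ missed $O$, separation would give a nonzero $w\in\overline O\cap E^\perp$ with $\varepsilon\,u_l\cdot w\le0$. However, $w=B\xi$ with $\xi\in C_\sigma\setminus\{0\}$, and then $\varepsilon\,u_l\cdot w=\varepsilon V_l\xi>0$. ■

**Proof of Theorem 2(b):** The first bound is trivial for $d<9$ and the second for $d<4$.

*Step 1. A local model.* Take $t_*$ with $\nabla a(t_*)\neq0$. After a rigid motion, $t_*=(1,1,0,\dots,0)$ and $\nabla a(t_*)$ is parallel to the third axis. Choose $c_0$ with $\psi(c_0+a(t_*))=2$.

The map $t\mapsto(t^1,|t|^2,a(t),t^4,\dots,t^d)$ is a diffeomorphism near $t_*$. So there are an open interval $J\ni a(t_*)$ and $\eta>0$ such that, for any $a_i\in J$ and $\tau_i\in\mathbb R^{d-3}$ with $|\tau_i|<\eta$, some point $t_i$ satisfies
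$$t_i^1=1,\quad |t_i|^2=\psi(c_0+a_i),\quad a(t_i)=a_i,\quad(t_i^4,\dots,t_i^d)=\tau_i .$$
For $\zeta\in\mathbb R^{d-3}$ with $|\zeta|<1$, the center $x=(1-\sqrt{1-|\zeta|^2},0,0,\zeta)$ satisfies $|x|^2=2x^1$. Therefore
$$\psi(c+a_i)-|x-t_i|^2=\psi(c+a_i)-\psi(c_0+a_i)+2\zeta\cdot\tau_i . \tag{4}$$

*Step 2. A polynomial curve.* Put $\kappa=\lfloor(d-2)/7\rfloor$, $N=3\kappa$ and $m=4\kappa$. Apply Proposition 3 to the steep matrix $(\pm\Lambda^{ij})$ with the required signs, taking $B$ to consist of the rows $A_i$. We obtain $u_1,\dots,u_N\in\mathbb R^{2N-1}$ and a subspace $E$ of dimension $N-1$.

Let $U_1,\dots,U_m$ list $u_1,\dots,u_{2\kappa}$ in the odd places and $\pm u_{2\kappa+1},\dots,\pm u_{3\kappa}$ in the even places. Set
$$\Gamma(y)=\sum_{j=1}^m\epsilon^{j^2}y^jU_j .$$
Then $\Gamma(\pm\epsilon^{-2j})=\epsilon^{-j^2}\big((\pm1)^jU_j+O(\epsilon)\big)$, so $\Gamma$ comes close to each of the directions $\pm u_l$. Fix $\epsilon$ so small that every orthant of $\mathbb R^{2N-1}$ meets $\Gamma(y)+E$ for some real $y$.

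*Step 3. Producing the curve from $\psi$.* Since the rank is infinite and $\psi$ is analytic, $\psi',\dots,\psi^{(m)}$ are linearly independent on $c_0+J$. Choose $a_1,\dots,a_m\in J$ so that $(\psi^{(j)}(c_0+a_i))_{i,j=1}^m$ is invertible. Let $n=m+2N-1$, choose $a_{m+1},\dots,a_n\in J$ arbitrarily, and put
$$P_j=\big(\psi^{(j)}(c_0+a_i)/j!\big)_{i=1}^n .$$

Identify $\mathbb R^{2N-1}$ with the last coordinates of $\mathbb R^n$. For $0<\delta<1$ consider a basis of $E$ together with the vectors
$$\widetilde P_j=P_j-\delta^{\,m-j+1/3}\epsilon^{j^2}U_j,\qquad 1\le j\le m .$$
These are $m+N-1\le d-3$ vectors, bounded uniformly in $\delta$. Multiply them by a small fixed constant and use them, padded with zero columns, as the columns of a matrix with rows $\tau_1,\dots,\tau_n$. Any combination of them with sufficiently small coefficients then has the form $(2\zeta\cdot\tau_i)_i$ with $|\zeta|<1$.

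Given $n$ signs, choose $y$ and $\ell\in E$ so that $\Gamma(y)+\ell$ has the last $2N-1$ of them. Choose $b_j$ so that $\sum b_jP_j$ has the first $m$. In (4) take $c=c_0+\delta y$ and
$$(2\zeta\cdot\tau_i)_i=\delta^{m+1/3}\ell+\sum_{j=1}^m\big(\delta^{m+2/3}b_j-(\delta y)^j\big)\widetilde P_j .$$
By Taylor's formula the vector (4) equals
$$\delta^{m+1/3}(\Gamma(y)+\ell)+\delta^{m+2/3}\sum_jb_jP_j+O(\delta^{m+1}).$$
Its first term vanishes in the first $m$ coordinates, so it has the given signs for small $\delta$. One $\delta$ serves for all $2^n$ choices. Hence $h\ge n=10\kappa-1\ge 10d/7-13$.

For $\bar h$, each sign pattern is needed only up to an overall sign. We may then take $m=N=\lfloor(d-2)/2\rfloor$ and $U_j=u_j$, which gives $\bar h\ge3N-1\ge 3d/2-6$. ■

We turn to upper bounds. A function on $(0,\infty)$ is *completely monotone* if it is the Laplace transform of a positive measure on $[0,\infty)$.

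**Theorem 4.** *Let $\phi$ have infinite rank, and let $\psi^{(\kappa)}$ be completely monotone for some $\kappa\ge1$. Then for every weight $g$,*
$$h\le\bar h\le2d+C_\kappa\sqrt{d\ln2d},$$
*where $C_\kappa$ depends only on $\kappa$.*

**Proof:** Let $t_1,\dots,t_n$ be shattered by the sets (1) and their complements. Finitely many strict inequalities are involved. We may therefore assume that the numbers $a_i=a(t_i)$ are distinct and that no value $c=-a_i$ is used.

The points $-a_i$ divide the $c$-axis into $n+1$ intervals. On the leftmost one, (1) contains no $t_i$. Fix another interval, and keep only the $n'$ indices with $c+a_i>0$ on it. The subsets arising there correspond to orthants of $\mathbb R^{n'}$ met by $v(c)+E$, where
$$v(c)=\big(\psi(c+a_i)-|t_i|^2\big)_i$$
and $E$ is the space of value vectors of affine functions. Its dimension is at most $D=d+1$.

*Step 1. Counting zeros.* Write $\psi^{(\kappa)}(z)=\int e^{-zu}d\mu(u)$. The support of $\mu$ is infinite because the rank is. For distinct $c_1,\dots,c_{n'}$ in the interval, the composition formula [9] gives
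$$\det\big(\psi^{(\kappa)}(c_j+a_i)\big)=\int_{u_1<\dots<u_{n'}}\det(e^{-c_ju_l})\det(e^{-a_iu_l})\,d\mu^{n'}(u).$$
A nontrivial real exponential sum with $n'$ terms has fewer than $n'$ zeros. So the integrand has a constant strict sign, and the determinant is nonzero. Thus for $w\ne0$ the function $w\cdot v^{(\kappa)}$ has fewer than $n'$ zeros. By Rolle's theorem, $w\cdot v$ takes each value at most $Z=n+\kappa-1$ times.

*Step 2. Counting orthants.* We show that at most $2Z\binom n{\le D+1}$ orthants are met. We may assume $n'>D$ and enlarge $E$ to dimension $D$. All the orthants in question are met for $c$ in a compact interval $[c',c'']$, and they are still met after small perturbations.

Perturb $E$ so that any $D$ coordinates are independent on it. Every set $I$ of $D+1$ indices is then the support of some $w_I\in E^\perp$, unique up to scale. Next add a small constant vector to $v$ so that no two of the functions $w_I\cdot v$ have a common zero. This is possible because the excluded vectors lie in finitely many smooth images of $(n'-1)$-dimensional sets.

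By Theorem 1, at most $\binom n{\le D}$ orthants are met at $c'$. Let $O$ be any other orthant that is met, and let $c_O$ be the infimum of the $c\in[c',c'']$ with $v(c)\in O+E$. The set $O+E$ is open and $\overline O+E$ is closed. Hence $v(c_O)+E$ misses $O$ but contains a point $y\in\overline O$.

Let $I$ be the set of zero coordinates of $y$. No vector of $E$ has the signs of $O$ on $I$, since a small multiple of it would move $y$ into $O$. Thus $|I|\ge D+1$. By the second perturbation $|I|=D+1$, and then $w_I\cdot v(c_O)=0$.

The pair $(I,c_O)$ determines $y$, and so it determines the signs of $O$ outside $I$. On $I$ these signs are $\pm\operatorname{sgn}w_I$, because $E$ attains every other pattern there. By Step 1 there are at most $2Z\binom n{D+1}$ such orthants $O$. This proves the bound.

*Step 3.* Summing over the intervals and allowing complements gives
$$2^n\le4(n+\kappa)^2\binom n{\le d+2}.$$
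If $n\ge2d+4$, Hoeffding's inequality bounds the binomial sum by $2^n\exp(-(n-2d-4)^2/2n)$. Therefore
$$n\le2d+4+2\sqrt{n\ln(2n+2\kappa)},$$
and the theorem follows. ■

## 4. Applications

Let $s>d$, $\nu=(s-d)/2$ and $\beta=\nu-\frac12$. Then $G_s(x)=G_s(0)\phi(|x|)$, where the profile $\phi(\rho)$ is a constant multiple of $\rho^\nu K_\nu(\rho)$ and $K_\nu$ is the Macdonald function [1]. By [14, Chapter 10], $\phi$ is holomorphic off $(-\infty,0]$ and satisfies
$$\phi''-\frac{2\beta}\rho\phi'=\phi . \tag{5}$$
There is also a real constant $\gamma$ such that, as $\rho\to\infty$ in the right half-plane,
$$\phi(\rho)\sim e^{\gamma}\rho^\beta e^{-\rho},\qquad\phi'(\rho)/\phi(\rho)\to-1 . \tag{6}$$
Inverting the first relation gives
$$\sqrt{\psi(z)}=z+\beta\ln z+\gamma+o(1)\qquad(z\to\infty). \tag{7}$$
We write $h_s,\bar h_s$ for the two dimensions of this kernel.

**Theorem 5.** *Let $s>d$.*

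(a) *If $s=d+1$, then $h_s\le d+4$ for every weight.*

(b) *If $s\ne d+1$, then $h_s\ge\frac{10}7d-13$ for every nonconstant $C^1$ weight.*

(c) *If $s>d+1$, then $h_s\le\bar h_s\le2d+C\sqrt{d\ln2d}$ for every weight, with $C$ absolute.*

**Proof:** If $s=d+1$, then $\psi(z)=z^2$ and the rank is $3$. Otherwise $\psi(z)-z^2\sim2\beta z\ln z$ by (7). Every nonzero exponential polynomial $P$ satisfies $0<\limsup_{z\to\infty}|P(z)|z^{-j}e^{-\lambda z}<\infty$ for some integer $j$ and real $\lambda$. So the rank is infinite, and Theorem 2 gives (a) and (b). Part (c) follows from Theorem 4 and the next proposition. ■

**Proposition 6.** *If $\beta>0$, then $\psi''$ is completely monotone.*

**Proof:** We show that $\psi'$ extends to a holomorphic map of the upper half-plane into itself. (See [15] for such extensions of inverses of gamma functions.) Since $\psi'$ is real analytic on $(0,\infty)$, Nevanlinna's representation then gives
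$$\psi''(z)=b+\int_{[0,\infty)}(z+u)^{-2}d\mu(u)$$
with $b\ge0$ and $\mu\ge0$. This is completely monotone.

Let $Q$ be the open first quadrant and $\theta=-\phi'/\phi$. We need the known inequality (cf. [8])
$$\operatorname{Im}(\theta/\rho)<0\qquad(\rho\in Q). \tag{8}$$
To verify it, put $f(u)=\phi(\rho u)$, so that $(u^{-2\beta}f')'=\rho^2u^{-2\beta}f$ by (5). Multiplying by $\bar f$ and integrating over $[1,\infty)$ gives $-\rho\phi'(\rho)\overline{\phi(\rho)}=X+\rho^2Y$ with $X,Y>0$. Thus $\phi(\rho)\ne0$ and $\theta/\rho=(X\rho^{-2}+Y)/|\phi|^2$, which proves (8).

Now regard $\rho=\sqrt{\psi(z)}$ and $\theta=\theta(\rho)$ as functions of $z$. By (5),
$$\rho'=\frac1\theta,\qquad\theta'=\theta-\frac1\theta+\frac{2\beta}\rho, \tag{9}$$
and $\psi'=2\rho/\theta$.

By (6), $|\theta-1|<1/10$ on some half-plane $\operatorname{Re}\rho>R$. There $-\ln\phi$ is univalent and preserves the sign of the imaginary part. Its image contains a sector $|\operatorname{Im}z|<\operatorname{Re}z-z_0$, so the solution of (9) extends to this sector. We continue it leftwards along each line $z=\xi+i\eta$, $\eta>0$, using the following consequence of (9):
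$$\frac d{d\xi}\Big(e^{-2\xi}\operatorname{Im}\theta^2\Big)=4\beta e^{-2\xi}\operatorname{Im}(\theta/\rho). \tag{10}$$

For large $\xi$ we have $\rho\in Q$. By (8) and (10), $e^{-2\xi}\operatorname{Im}\theta^2$ decreases strictly to $0$. It is therefore positive, and $\theta\in Q$.

Let $(\xi_0,\infty)$ be the largest interval on which the solution exists with $\operatorname{Im}\rho>0$ and $\theta\in Q$. The relation $\theta=-\phi'(\rho)/\phi(\rho)$ persists there by analytic continuation. On this interval $\operatorname{Im}(\theta/\rho)<0$. Indeed, this is (8) when $\operatorname{Re}\rho>0$, and otherwise $0<\arg\theta<\pi/2\le\arg\rho<\pi$. By (9) and (10), both $\operatorname{Im}\rho$ and $e^{-2\xi}\operatorname{Im}\theta^2$ increase as $\xi$ decreases.

If $\xi_0$ were finite, $1/\rho$ and $1/\theta$ would be bounded as $\xi\downarrow\xi_0$. By (9), $(\rho,\theta)$ would have a finite limit with $\operatorname{Im}\rho>0$ and $\operatorname{Im}\theta^2>0$. This contradicts maximality, so $\xi_0=-\infty$.

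Holomorphic dependence on initial values shows that the extension is holomorphic in the upper half-plane and continues the solution on $(0,\infty)$. Finally, $\operatorname{Im}\psi'=2\operatorname{Im}(\rho/\theta)>0$. ■

**Remark.** The function $h\ln(2en/h)$ increases for $h\le2n$. So for $s>d+1$ and $n\ge H=2d+C\sqrt{d\ln 2d}$, the unspecified number $h_s$ in [11, Corollary 3] may be replaced by $H$, whatever the weights.

We next show that the factor $2$ is attained by $g=G_s$. This weight is admissible in [11] for every $p$, since it lies in every $L^q$ and $k(x)=\sup_tG_s(x-t)/G_s(t)$ is finite by (6).

**Theorem 7.** *Let $d\ge8$, $s>d$, $s\ne d+1$ and $g=G_s$. Then $\bar h_s\ge2d-11$. In particular, for this weight $\bar h_s/d\to2$ as $d\to\infty$, uniformly in $s>d+1$.*

**Proof:** In Theorem 2(b) we spent $m$ coordinates on producing the translates. Here the logarithmic term of (7) supplies them. Put $N=d-7$, $F(z)=z\ln z$, and
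$$a_i=\exp(\Lambda^{2i})\quad(1\le i\le N+4),\qquad c_l=\exp(\Lambda^{2l+1})\quad(1\le l\le N).$$

*Step 1. Two expansions.* Define $f_m(a)=a^m$ for $m\le0$, $f_m(a)=a^{m-2}$ for $m\ge4$, and
$$f_1(a)=\ln a,\qquad f_2(a)=a,\qquad f_3(a)=a\ln a .$$
Each quotient $f_{m+1}/f_m$ is $a$, $\ln a$ or $a/\ln a$. Hence the matrix $(f_m(a_i))$ is steep. For $a<c$,
$$F(c+a)=c\ln c+(1+\ln c)a+\sum_{r\ge2}\frac{(-1)^r}{r(r-1)}a^rc^{1-r}.$$
For $a>c$ the same expansion holds with $a$ and $c$ exchanged. As functions of $a$, the first involves only $f_m$ with $m\ge0$, and the second only $f_m$ with $m\le3$.

Let $T_m(c,a)$ be the term in $f_m$ of the first expansion minus that of the second. Then
$$T_0=c\ln c-c,\quad T_1=-c\ln a,\quad T_2=(1+\ln c)a,\quad T_3=-a\ln a .$$
For $m<0$, $T_m$ is a positive multiple of $(-1)^mc(a/c)^m$. For $m>3$, it is a positive multiple of $(-1)^mc(a/c)^{m-2}$. Consequently, at $(c_l,a_i)$ and as $\Lambda\to\infty$,
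$$\operatorname{sgn}T_m=(-1)^m,\qquad\left|\frac{T_{m+1}}{T_m}\right|\to\begin{cases}0,&i\le l,\\ \infty,&i>l.\end{cases} \tag{11}$$

*Step 2. A steep matrix.* For $1\le j\le N$ let $(w_{ij})_{i=1}^{N+4}$ be orthogonal to the $N+3$ vectors $(f_m(a_i))_i$ with $1-j\le m\le N+3-j$. By Cramer's rule and steepness we may take $(-1)^iw_{ij}>0$, and
$$\frac{w_{i+1,j}}{w_{ij}}\sim-\frac{f_{i-j}(a_i)}{f_{i-j}(a_{i+1})}. \tag{12}$$

Define $V_{lj}=\sum_iw_{ij}F(c_l+a_i)$, and put $m=l-j$. By (12), the numbers $w_{ij}T_m(c_l,a_i)$ for $i=l$ and $i=l+1$ are asymptotically opposite, and the others are of smaller order.

Subtract from $F(c_l+a)$ the terms of index at most $m$ in the first expansion, and those of index greater than $m$ in the second. These finitely many indices lie in $[1-j,N+3-j]$, so $V_{lj}$ is unchanged. By (11) and the geometric decay of the tails, what remains at $a=a_i$ is
$$\sum_{r>m}T_r=o(T_m)\quad(i\le l),\qquad-\sum_{r\le m}T_r\sim-T_m\quad(i>l).$$
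It follows that
$$V_{lj}\sim-w_{l+1,j}T_{l-j}(c_l,a_{l+1})\sim w_{lj}T_{l-j}(c_l,a_l). \tag{13}$$

Thus $(-1)^jV_{lj}>0$. Put $A_{2l,j}=|w_{lj}|$. By (11) and (13), the rows $A_2,V_1,A_4,V_2,\dots,A_{2N},V_N$ form a steep matrix. It stays steep when, for $l<N$, we insert after $V_l$ the row
$$A_{2l+1,j}=\pm\sqrt{|V_{lj}|A_{2l+2,j}},$$
with the signs required in Proposition 3.

Let $B$ consist of the $N+4$ rows of $(w_{ij})$ followed by these $N-1$ new rows, so that $n=2N+3=2d-11$. In Proposition 3 we may take $u_l$ to be $(F(c_l+a_i))_{i\le N+4}$ followed by zeros. Fix a large $\Lambda$.

Put $a_i=1$ for $i>N+4$, and add to $E$ the indicator vector of those indices. The enlarged space has dimension at most $N+4=d-3$. Its elements can therefore be written $(\zeta\cdot\tau_i)_i$, with fixed $\tau_i\in\mathbb R^{d-3}$ and variable $\zeta$. Since $\beta\ne0$, every sign pattern or its negative is attained by one of the vectors
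$$\big(\beta F(c_l+a_i)+\zeta\cdot\tau_i\big)_{i=1}^n . \tag{14}$$

*Step 3. The points.* Only finitely many pairs $(c_l,\zeta)$ are needed. Fix $b$ so large that the square roots below are real, and for $R>0$ set
$$t_i=\Big(-Ra_i,\ \sqrt R\,\tau_i,\ \sqrt{R(2ba_i-|\tau_i|^2)},\ 0\Big),$$
$$x=\Big(Rc_l+\beta\ln R+\gamma-b,\ \sqrt R\,\zeta,\ 0,\ \sqrt{R(2bc_l-|\zeta|^2)}\Big).$$
With $z=c_l+a_i$ we have
$$|x-t_i|^2=(Rz+\beta\ln R+\gamma-b)^2+2R(bz-\zeta\cdot\tau_i).$$
Taking square roots and using (7),
$$\sqrt{\psi(Rz)}-|x-t_i|\ \longrightarrow\ \frac{\beta F(z)+\zeta\cdot\tau_i}{z}\qquad(R\to\infty).$$
Fix $R$ so large that these differences have the signs of (14). Since $Ra_i=-t_i^1$, this proves the bound for the weight $g(t)=\exp(t^1)$.

Finally, translate all points and centers by $-\lambda e_1$, where $e_1$ is the first coordinate vector. For $a=-\ln G_s$, (6) gives $a(t_i-\lambda e_1)-a(\lambda e_1)\to-t_i^1$ as $\lambda\to\infty$. The constant $a(\lambda e_1)$ is absorbed into $c$, and the strict inequalities persist for large $\lambda$. ■

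Theorems 2 and 4 also cover other common radial kernels.

- The Gaussian and the inverse multiquadrics $(1+\rho^2)^{-b}$, $b>0$, have rank $2$. So $h\le d+3$ for every weight.
- For $\phi(\rho)=\exp(-\rho^b)$ we have $\psi(z)=z^{2/b}$. If $2/b$ is an integer, then $h\le d+2/b+2$. For all other $b>0$, every nonconstant $C^1$ weight gives $10d/7-13\le h\le(2+o(1))d$.

The supremum of $h$ over all weights is the pseudo-dimension of the single radial unit $\{\lambda\phi(|\cdot-x|):\lambda>0,\ x\in\mathbb R^d\}$, because the values $g(t_i)$ serve as thresholds. Thus a Matérn unit has pseudo-dimension at most $d+4$ at smoothness $\nu=\frac12$. At every smoothness $\nu>\frac12$, its pseudo-dimension lies between $10d/7-13$ and $(2+o(1))d$.

## 5. Conclusion

For $s>d+1$, passing from $L^1$ to $L^p$ by means of a smooth weight multiplies the VC dimension of $G_s$ asymptotically by a factor between $10/7$ and $2$. The dimension in the Sobolev estimate of [11] therefore stays linear in $d$. The additive cost found there for Gaussians holds only for profiles of finite rank. Our lower bounds concern the VC dimension, and they are not lower bounds for the approximation error.

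Two questions are left open. We have found the best possible factor for $\bar h_s$, but for $h_s$ we know only that it lies in $[10/7,2]$. Also, the monotonicity in (10) requires $\beta>0$, so for $d<s<d+1$ we have proved only the lower bounds.

## References

[1] Aronszajn, N. and K. T. Smith. Theory of Bessel Potentials I. *Ann. Inst. Fourier* 11, 385–475, 1961.

[2] Cover, T. M. Geometrical and Statistical Properties of Systems of Linear Inequalities with Applications in Pattern Recognition. *IEEE Trans. Electronic Computers* 14, 326–334, 1965.

[3] Dudley, R. M. Central Limit Theorems for Empirical Measures. *Ann. Probab.* 6, 899–929, 1978.

[4] Dudley, R. M. Balls in $\mathbb R^k$ Do Not Cut All Subsets of $k+2$ Points. *Adv. Math.* 31, 306–308, 1979.

[5] García-Colín, N. and D. G. Larman. Projective Equivalences of $k$-Neighbourly Polytopes. arXiv:1303.3675.

[6] Girosi, F. Approximation Error Bounds that Use VC Bounds. *Proc. International Conference on Artificial Neural Networks* 1, 295–302, Paris, 1995.

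[7] Gnecco, G. and M. Sanguineti. Approximation Error Bounds via Rademacher's Complexity. *Applied Mathematical Sciences* 2, 153–176, 2008.

[8] Ismail, M. E. H. Bessel Functions and the Infinite Divisibility of the Student $t$-Distribution. *Ann. Probab.* 5, 582–585, 1977.

[9] Karlin, S. *Total Positivity*, Vol. I. Stanford University Press, 1968.

[10] Karpinski, M. and A. Macintyre. Polynomial Bounds for VC Dimension of Sigmoidal and General Pfaffian Neural Networks. *J. Comput. System Sci.* 54, 169–176, 1997.

[11] Kon, M. A., L. A. Raphael and D. A. Williams. Extending Girosi's Approximation Estimates for Functions in Sobolev Spaces via Statistical Learning Theory. Manuscript dated November 26, 2004.

[12] Lawrence, J. and L. Weinberg. Unions of Oriented Matroids. *Linear Algebra Appl.* 41, 183–200, 1981.

[13] Lee, W. S., P. L. Bartlett and R. C. Williamson. Lower Bounds on the VC Dimension of Smoothly Parameterized Function Classes. *Neural Computation* 7, No. 5, 1995.

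[14] Olver, F. W. J., D. W. Lozier, R. F. Boisvert and C. W. Clark, Eds. *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.

[15] Pedersen, H. L. Inverses of Gamma Functions. arXiv:1309.2167.

[16] Ramírez Alfonsín, J. L. Lawrence Oriented Matroids and a Problem of McMullen on Projective Equivalences of Polytopes. *European J. Combin.* 22, 723–731, 2001.

[17] Schmitt, M. Radial Basis Function Neural Networks Have Superlinear VC Dimension. *Proc. Conference on Computational Learning Theory*, 2001.
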